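\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ht}{\widetilde H}
\allowdisplaybreaks[1]

\begin{document}

\title{Randomized Gearhart-Koshy acceleration is a conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
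Generalized Gearhart-Koshy acceleration combines every epoch of the random
Kaczmarz method with the earlier iterates so as to minimize the error.
Every epoch applies a different nonsymmetric matrix, so there is no apparent
Krylov space.

We prove that there is a hidden one. If the epoch length exceeds the coherence
of the system by a polylogarithmic factor, then with high probability the
iterates are exactly those of the conjugate gradient method for one symmetric
matrix, which is within a factor $1\pm\eps$ of the mean epoch. Hence the method
inherits the response of conjugate gradients to the whole spectrum, including
outliers and clusters. The epoch length is optimal up to logarithmic factors.
For epochs of the standard length and every linear system, a one-sided version
holds along a subsequence of the iterates.

The same argument shows that flexible conjugate gradients with independent,
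identically distributed and mildly fluctuating preconditioners coincide with
ordinary conjugate gradients for one nearby fixed preconditioner.
\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{Kaczmarz} solves a consistent linear system by
projecting onto the solution sets of one equation after another. When the
equations are drawn at random, it converges linearly in expectation, at a rate
dictated by the smallest singular value \cite{Strohmer}. The conjugate gradient
method (CG) behaves quite differently. It has a square-root rate, it profits from
isolated eigenvalues, from clusters and from smooth initial errors, and it needs
no spectral information to do so. This advantage of CG is already pointed out in
\cite{Strohmer}.

Some of these features have been built into random methods one at a time.
Momentum with tuned parameters gives the square-root rate, see
\cite{Lee}, \cite{Liu} and \cite{Gower}. The block methods in \cite{Derezinski}
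exploit large outlying singular values, and that paper asks about small
isolated singular values and about Krylov methods based on row sampling.

\medskip

Rieger \cite{Rieger} extended the line-search of Gearhart, Koshy \cite{Gearhart}
and Tam \cite{Tam} to an exact minimization of the error over the affine hull of
earlier iterates and one new Kaczmarz cycle or random epoch. The scheme has no
spectral parameters, and in his experiments it paid to keep many or all
iterates. For a fixed cycle, Hegland and Rieger \cite{Hegland} identified it as
a Krylov method, and they obtained the CG estimate when the cycle is symmetric.

Much less is known when the rows are redrawn in every step. The analyses of this
and related schemes in \cite{Sun}, \cite{Wang} and \cite{Zeng} give the rate of
the unaccelerated method, improved by a factor that depends on the iterates.
They recover a Krylov method only when the sampling does not change from step
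to step.

\medskip

We show that the random method is itself a conjugate gradient method. Let $I-H$
be the expected error propagation matrix of an epoch of $N$ projections, and let
$\vartheta$ be the coherence of the system, which lies between its rank and its
number $m$ of rows. Our main result is Theorem \ref{main}. If $N$ exceeds
$\vartheta\eps^{-2}$ by a factor polylogarithmic in $K$ and $1/\eps$, then with
high probability the first $K$ iterates \emph{coincide} with the CG iterates for
a single symmetric matrix $\Ht$ with
\[(1-\eps)H\preceq\Ht\preceq(1+\eps)H.\]
The condition number does not enter the hypothesis. Every estimate for CG can
thus be applied, at the price of a small relative change of the eigenvalues.
Rieger's choice $N=m$ is covered when the leverage scores are
polylogarithmically small. For $N=m$ and arbitrary systems, we show that a
subsequence of the iterates with bounded expected gaps is a CG sequence for a
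matrix between $H/\Lambda$ and $I$, where $\Lambda$ is of order $\log K$.

\medskip

Nested subspaces can always be read as Krylov spaces of some matrix, see
\cite{Eiermann}, so the content of the theorem is that $\Ht$ is symmetric and
close to $H$. The model for such a statement is Greenbaum's analysis
\cite{Greenbaum} of CG in finite precision, which concerns perturbations of the
size of rounding errors. Inexact Krylov methods are interpreted in
\cite{Simoncini} as exact methods for a nonsymmetric matrix in which the
perturbations accumulate. For variable preconditioners, see \cite{Notay} and
the negative worst-case result in \cite{Knyazev}. Our key observation is that
identically distributed perturbations accumulate only logarithmically, because
they act on nearly conjugate vectors.

\section{Preliminaries}

Let $A\in\R^{m\times n}$ have nonzero rows $a_1^T,\ldots,a_m^T$, and let
$Ax^*=b$. We assume that $A$ has full column rank. Otherwise, we take for $x^*$
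the solution closest to $x_0$ and restrict all matrices to the range of $A^T$.
We write $\preceq$ for the semidefinite order and $\|z\|_H^2:=z^THz$, and we set
\[Q_j:=\frac{a_ja_j^T}{\|a_j\|^2},\qquad
\bar Q:=\frac1m\sum_{j=1}^mQ_j,\qquad S:=I-\bar Q,\qquad
\vartheta:=\max_j\frac{a_j^T\bar Q^{-1}a_j}{\|a_j\|^2}.\]
The number $\vartheta/m$ is the largest leverage score of the row-normalized
matrix, so the coherence $\vartheta$ satisfies $n\le\vartheta\le m$.

\begin{algorithm}
\caption{Random Kaczmarz method with full affine search, proposed in
\cite{Rieger} for $N=m$, in the Gram-Schmidt form of \cite{Hegland}}
\label{algo}
\KwIn{$A\in\R^{m\times n}$, $b\in\R^m$, $x_0\in\R^n$, epoch length $N$}
\For{$k=0$ \KwTo $\infty$}{
  $z\gets x_k$,\quad $\rho\gets0$\;
  \For{$t=1$ \KwTo $N$}{
    draw $j$ uniformly from $\{1,\ldots,m\}$\;
    $\rho\gets\rho+(a_j^Tz-b_j)^2/\|a_j\|^2$\;
    $z\gets z-(a_j^Tz-b_j)a_j/\|a_j\|^2$\;
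  }
  $d_k\gets x_k-z$\;
  $v_k\gets$ component of $d_k$ orthogonal to $v_0,\ldots,v_{k-1}$\;
  $x_{k+1}\gets x_k-\frac{\rho+\|d_k\|^2}{2\|v_k\|^2}v_k$
  \quad($x_{k+1}\gets x_k$ if $d_k=0$)\;
}
\end{algorithm}

Let $e_k:=x_k-x^*$ be the errors of Algorithm \ref{algo}. By Pythagoras, we have
$\rho=\|e_k\|^2-\|e_k-d_k\|^2$, that is, $2e_k^Td_k=\rho+\|d_k\|^2$. Hence
$x_{k+1}$ is the point of $\aff(x_0,\ldots,x_k,x_k-d_k)$ closest to $x^*$, and
\begin{equation}\label{iter}
\begin{gathered}
d_k=C_ke_k,\qquad W_k:=\spn(d_0,\ldots,d_{k-1}),\\
e_k\text{ is the orthogonal projection of }e_0\text{ onto }W_k^\perp.
\end{gathered}
\end{equation}
Here $I-C_k$ is the product of the $N$ projectors $I-Q_j$ drawn in epoch $k$.
The matrices $C_k$ are independent and identically distributed (i.i.d.), and
their mean $H=I-S^N$ satisfies $0\prec H\preceq I$.

\medskip

Until the end of Section \ref{sec:large}, we study the recursion \eqref{iter} for
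arbitrary i.i.d.\ matrices $C_k$, an arbitrary symmetric positive definite
reference matrix $H$ and $e_0\neq0$. We fix an integer $K\ge1$ and
$\eps,\delta\in(0,1)$. Let $\F_k$ be the $\sigma$-algebra generated by
$C_0,\ldots,C_{k-1}$, let $D_k:=H^{-1/2}(C_k-H)H^{-1/2}$, and let
\[y_k:=\frac{H^{1/2}e_k}{\|e_k\|_H},\qquad \xi_k:=D_ky_k,\qquad
g_k:=y_k+\xi_k=\frac{H^{-1/2}d_k}{\|e_k\|_H}.\]
When $e_k=0$, these three vectors are set to zero. Statement \eqref{iter} implies
\begin{equation}\label{orth}
y_k^Tg_j=0\quad\text{and}\quad(e_j-e_k)^Te_k=0\qquad\text{for }j<k.
\end{equation}

\begin{definition}
Let $\Ht$ be symmetric positive definite. We call $u_0,\ldots,u_K$ a CG sequence
for $\Ht$ if every $u_k$ is the shortest vector in $u_0+\mathcal K_k$, where
$\mathcal K_k:=\spn(\Ht u_0,\ldots,\Ht^ku_0)$.
\end{definition}

In this case, the points $x^*+u_k$ are the iterates of Craig's error minimizing
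form of CG \cite{Craig} for the preconditioned system $BAx=Bb$ with
$B=\Ht^{1/2}A^+$, and
\begin{equation}\label{poly}
\|u_k\|=\min\{\|\pi(\Ht)u_0\|:\pi\text{ a polynomial},\ \deg\pi\le k,\ \pi(0)=1\}.
\end{equation}
We will recognize CG sequences by the following criterion.

\begin{lemma}\label{criterion}
Let $\Ht$ be symmetric positive definite, let $(u_j-u_k)^Tu_k=0$ for
$0\le j<k\le K$, and let $U_k:=\spn(u_0-u_1,\ldots,u_{k-1}-u_k)$. If
$\Ht u_k\in U_{k+1}$ for all $k<K$, then $u_0,\ldots,u_K$ is a CG sequence for
$\Ht$.
\end{lemma}

\begin{proof}
The vector $u_k$ lies in $u_0+U_k$ and is orthogonal to $U_k$, so it is the
shortest vector in $u_0+U_k$. We have $U_0=\mathcal K_0=\{0\}$. Assume that
$U_k=\mathcal K_k$ for some $k<K$. If $u_k=0$, then all later $u_j$ vanish, and
we are done. Otherwise, the vector $\Ht u_k$ lies in $U_{k+1}$ and in
$\mathcal K_{k+1}$, but not in $U_k$, because $u_k^T\Ht u_k>0$. Both spaces grow
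by at most one dimension, so $U_{k+1}=\mathcal K_{k+1}$.
\end{proof}

We also need a matrix Chernoff bound. The method of proof is due to Tropp
\cite{Tropp}, and the device that removes the dimension is taken from \cite{Hsu}.

\begin{lemma}\label{chernoff}
Let $(\mathcal G_k)_k$ be a filtration, and let $X_k\succeq0$ be
$\mathcal G_{k+1}$-measurable $n\times n$ matrices with $\tr X_k\le1$. Set
\[X:=\sum_{k=0}^{K-1}X_k,\qquad V:=\sum_{k=0}^{K-1}\E[X_k|\mathcal G_k],\qquad
t:=\log(4K/\delta).\]
Then each of the inequalities $X\preceq2V+tI$ and $V\preceq2X+2tI$ holds with
probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\theta\in\{1,-1\}$ and $Z:=\theta X-(\ee^\theta-1)V$. Since
$\ee^{\theta x}\le1+(\ee^\theta-1)x$ on $[0,1]$, we have
$\log\E[\ee^{\theta X_k}|\mathcal G_k]\preceq(\ee^\theta-1)\E[X_k|\mathcal G_k]$.
Corollary 3.3 in \cite{Tropp} states that
$\E\tr\exp(B+Y)\le\tr\exp(B+\log\E\ee^Y)$ for a fixed symmetric matrix $B$ and a
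random symmetric matrix $Y$. Applying it conditionally for $k=K-1,\ldots,0$
yields $\E\tr\ee^Z\le n$. Hence the nonnegative function
$\varphi(x):=\ee^x-1-x$ satisfies
\[\E\tr\varphi(Z)\le-\E\tr Z=\varphi(\theta)\,\E\tr X\le K.\]
As $\varphi(t)\ge\ee^t/4=K/\delta$, Markov's inequality shows that $Z\preceq tI$
with probability at least $1-\delta$. The two values of $\theta$ give the two
claims.
\end{proof}

\section{Equivalence under small fluctuations}\label{sec:small}

In this section, we construct the matrix $\Ht$ when the matrices $D_k$ are small.
We use the $n\times K$ matrices
\[Y:=(y_0,\ldots,y_{K-1}),\qquad\Xi:=(\xi_0,\ldots,\xi_{K-1})\]
and their spectral norms. The first two results are deterministic. We begin by
showing that the errors are nearly conjugate, using the classical dyadic
argument for triangular truncation, cf.\ \cite{Oswald}.

\begin{lemma}\label{conjugate}
If $e_{K-1}\neq0$, then $\|Y^TY-I\|\le\log_2(2K)\,\|Y\|\,\|\Xi\|$.
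\end{lemma}

\begin{proof}
The symmetric matrix $Y^TY-I$ has zero diagonal, and by \eqref{orth}, it agrees
with $-Y^T\Xi$ below the diagonal. Bisect the index set into intervals
repeatedly, which takes $\lceil\log_2K\rceil$ rounds. The entries whose two
indices are first separated in a given round form a block diagonal matrix with
blocks $\left(\begin{smallmatrix}0&B^T\\B&0\end{smallmatrix}\right)$, where each
$B$ is a submatrix of $-Y^T\Xi$. Its norm is at most $\|Y\|\|\Xi\|$, and we sum
over the rounds.
\end{proof}

It follows that the backward error is controlled by the spectral norm of $\Xi$.

\begin{proposition}\label{backward}
Let $e_{K-1}\neq0$ and $\zeta:=\log_2(2K)\|\Xi\|\le\frac1{10}$. Then
$e_0,\ldots,e_K$ is a CG sequence for a symmetric positive definite matrix $\Ht$
with
\[(1-10\zeta)H\preceq\Ht\preceq(1+10\zeta)H.\]
\end{proposition}

\begin{proof}
We have $\|Y\|\ge1$, and $\|Y\|^2\le1+\zeta\|Y\|$ by Lemma \ref{conjugate}. Hence
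$\|Y\|\le1.1$ and $\|Y^TY-I\|\le1.1\zeta$. In particular, $Y$ has full column
rank, and $\|Y^+\|\le1.06$. By \eqref{orth}, the matrix $M:=Y^T(Y+\Xi)$ is upper
triangular, and $\|\Xi\|\le\zeta$ gives $\|M-I\|\le2.2\zeta$. Therefore,
\[R:=(Y+\Xi)M^{-1}-Y=(\Xi+Y(I-M))M^{-1}\]
is well-defined and satisfies $\|R\|\le3.42\zeta/0.78\le4.4\zeta$. Since
$Y^TR=I-Y^TY$ is symmetric, so is the multiple secant update (cf.\
\cite{Schnabel})
\[E:=RY^++(RY^+)^T(I-YY^+).\]
It satisfies $EY=R$ and $\|E\|\le2\|R\|\|Y^+\|\le9.4\zeta<1$. Thus
\[\Ht:=H^{1/2}(I+E)H^{1/2}\]
is positive definite and obeys the stated bounds.

Since $(I+E)Y=(g_0,\ldots,g_{K-1})M^{-1}$ and $M^{-1}$ is upper triangular, we
have $\Ht e_k\in W_{k+1}$ for $k<K$. The diagonal entries of $M$ are nonzero, so
$(e_k-e_{k+1})^Td_k=e_k^Td_k\neq0$. Hence $e_k-e_{k+1}$ is a nonzero vector in
$W_{k+1}\cap W_k^\perp$, and $W_{k+1}=\spn(e_0-e_1,\ldots,e_k-e_{k+1})$. Now
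Lemma \ref{criterion} applies.
\end{proof}

If we only know that $\|\xi_k\|\le\eta$, then $\|\Xi\|$ can be as large as
$\eta\sqrt K$. For i.i.d.\ matrices, however, we can bound $\Xi$ in terms of $Y$,
while Lemma \ref{conjugate} bounds $Y$ in terms of $\Xi$. The following theorem
combines these two estimates.

\begin{theorem}\label{small}
Let $p:=\log(8K/\delta)$ and $0<\eta\le\eps/(11\log_2(2K)\sqrt{2+p})$, and
assume that
\begin{equation}\label{hyp}
\E[D_0D_0^T]\preceq\eta^2I,\qquad
\Prob(\|D_0y\|>\eta)\le\frac{\delta}{2K}\quad\text{for every unit vector }y.
\end{equation}
Then with probability at least $1-\delta$, the vectors $e_0,\ldots,e_K$ form a CG
sequence for a symmetric matrix $\Ht$ with
$(1-\eps)H\preceq\Ht\preceq(1+\eps)H$.
\end{theorem}

\begin{proof}
The formula $\Phi(B):=\E[D_0BD_0^T]$ defines a deterministic linear map on the
symmetric matrices that preserves their order. Let $X_k:=\eta^{-2}\xi_k\xi_k^T$
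if $\|\xi_k\|\le\eta$, and $X_k:=0$ otherwise. Since $y_k$ is $\F_k$-measurable
and $D_k$ is independent of $\F_k$, we have
$\E[X_k|\F_k]\preceq\eta^{-2}\Phi(y_ky_k^T)$. The map $\Phi$ is the same for all
$k$, so almost surely
\[\sum_{k=0}^{K-1}\E[X_k|\F_k]\preceq\eta^{-2}\Phi(YY^T)
\preceq\eta^{-2}\|Y\|^2\Phi(I)\preceq\|Y\|^2I.\]
By \eqref{hyp}, the identity $\sum_kX_k=\eta^{-2}\Xi\Xi^T$ holds with probability
at least $1-\delta/2$. We apply Lemma \ref{chernoff} with $\delta/2$ and use
$\|Y\|\ge1$. With probability at least $1-\delta$, we obtain
\[\|\Xi\|^2\le\eta^2(2\|Y\|^2+p)\le\eta^2(2+p)\|Y\|^2,\]
and hence
\begin{equation}\label{loop}
\log_2(2K)\|\Xi\|\le\eps\|Y\|/11.
\end{equation}

Fix an outcome with \eqref{loop}. If $e_k=0$ for some $k<K$, we replace $K$ by
the first such $k$. This only removes zero columns from $Y$ and $\Xi$, it
preserves \eqref{loop}, and a CG sequence that has reached zero stays there. So
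we may assume that $e_{K-1}\neq0$. Lemma \ref{conjugate} and \eqref{loop} yield
$\|Y\|^2\le1+\|Y\|^2/11$, that is, $\|Y\|^2\le1.1$. Using \eqref{loop} again, we
find $\zeta\le\eps/10$, and Proposition \ref{backward} completes the proof.
\end{proof}

The theorem requires neither symmetry of $C_k$ nor $\E C_k=H$, and it is not tied
to projection methods. For a symmetric positive definite system $Gx=h$, the
untruncated flexible CG method \cite{Notay} with preconditioners $B_k$ chooses
$x_{k+1}$ to minimize the $G$-norm of the error over
$x_0+\spn(B_j(h-Gx_j):j\le k)$.

\begin{corollary}\label{flexible}
Let the matrices $B_k$ be i.i.d., let $B$ be symmetric positive definite, and
assume that $B^{-1/2}(B_0-B)B^{-1/2}$ satisfies the hypotheses on $D_0$ in
Theorem \ref{small}. Then with probability at least $1-\delta$, the flexible CG
iterates $x_0,\ldots,x_K$ are the iterates of ordinary preconditioned CG with
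one symmetric preconditioner $\widetilde B$ such that
$(1-\eps)B\preceq\widetilde B\preceq(1+\eps)B$.
\end{corollary}

\begin{proof}
The vectors $e_k:=G^{1/2}(x_k-G^{-1}h)$ obey \eqref{iter} with
$C_k=G^{1/2}B_kG^{1/2}$. Let $H:=G^{1/2}BG^{1/2}$. The matrix
$O:=H^{-1/2}G^{1/2}B^{1/2}$ is orthogonal, and
$D_0=OB^{-1/2}(B_0-B)B^{-1/2}O^T$. We apply Theorem \ref{small} and set
$\widetilde B:=G^{-1/2}\Ht G^{-1/2}$.
\end{proof}

\section{Equivalence under large fluctuations}\label{sec:large}

When the fluctuations are large, a step can make almost no progress. If we skip
such steps, a one-sided equivalence remains. The construction uses the
orthogonality of the increments $e_k-e_{k+1}$, which also underlies the
tridiagonal updating formula in \cite{Rieger}. The constant $\nu$ is the analog
of the second moment parameter in \cite{Gower}.

\begin{theorem}\label{large}
Assume that $\E C_0=H\preceq I$ and $\E\|C_0z\|_{H^{-1}}^2\le\nu\|z\|_H^2$ for
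all $z$. Define stopping times by $k_0:=0$ and
\[k_{i+1}:=\min\{k>k_i:8\nu\|e_{k_i}-e_k\|^2\ge\|e_{k_i}\|_H^2\}.\]
Then $\E[k_{i+1}-k_i]\le2\nu$. With probability at least $1-\delta$, the vectors
$e_{k_0},\ldots,e_{k_K}$ form a CG sequence for a symmetric matrix $\Ht$ with
\[\Lambda^{-1}H\preceq\Ht\preceq I,\qquad\Lambda:=300\nu^2\log(8K/\delta).\]
\end{theorem}

\begin{proof}
We have $\nu\ge1$, $\E[g_k|\F_k]=y_k$ and $\E[\|g_k\|^2|\F_k]\le\nu$.

\medskip

We first estimate the gaps. Let $e_k\neq0$ and
$\chi_k:=(y_k^Tg_k)^2/\|g_k\|^2\in[0,1]$, where $0/0:=0$. The Cauchy-Schwarz
inequality gives $\E[\chi_k|\F_k]\ge1/\nu$, so $\chi_k\ge1/(2\nu)$ holds with
conditional probability at least $1/(2\nu)$. Since $H\preceq I$ and
$(e_k-e_{k+1})^Td_k=e_k^Td_k$, we also have
$\|e_k-e_{k+1}\|^2\ge\chi_k\|e_k\|_H^2$. If $k_i\le k<k_{i+1}$, then
$\|e_{k_i}-e_k\|_H\le\|e_{k_i}-e_k\|\le\frac12\|e_{k_i}\|_H$, and therefore
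\[\|e_{k_i}-e_{k+1}\|^2\ge\|e_k-e_{k+1}\|^2\ge\tfrac14\chi_k\|e_{k_i}\|_H^2.\]
Thus every step ends the current gap with conditional probability at least
$1/(2\nu)$. When $e_{k_i}=0$, the gap equals one. This proves the first claim.

\medskip

Next, let $\bar g_k$ be the component of $g_k$ orthogonal to
$g_0,\ldots,g_{k-1}$, and let $q_k:=\bar g_k/\|\bar g_k\|$, or $q_k:=0$ if
$\bar g_k=0$. By \eqref{orth}, we have $\E[\bar g_k|\F_k]=y_k$. For every $z$,
it follows that
\[(z^Ty_k)^2=\E\big[\|\bar g_k\|\,z^Tq_k\,\big|\,\F_k\big]^2
\le\nu\,\E[(z^Tq_k)^2|\F_k].\]
We apply the second inequality of Lemma \ref{chernoff} to the $K+1$ matrices
$X_i=q_{k_i}q_{k_i}^T$ and the filtration $\mathcal G_i=\F_{k_i}$. The nonzero
$q_k$ are orthonormal, so $X\preceq I$. With probability at least $1-\delta$, we
obtain
\begin{equation}\label{bessel}
\sum_{i=0}^Ky_{k_i}y_{k_i}^T\preceq2\nu(1+p)I\preceq3\nu pI,\qquad
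p:=\log(8K/\delta).
\end{equation}

\medskip

Now fix an outcome with \eqref{bessel}. Write $u_i:=e_{k_i}$, and let $l\le K$ be
the last index with $u_l\neq0$. Set $\Delta_i:=u_i-u_{i+1}$ for $i<l$ and
$\Delta_l:=u_l$, and set $\gamma_i:=\|u_i\|_H^2$ for $i\le l$ and
$\gamma_{l+1}:=0$. The definition of $k_{i+1}$ and $H\preceq I$ imply
\[\gamma_i\le8\nu\|\Delta_i\|^2,\qquad
\gamma_{i+1}\le(\sqrt{\gamma_i}+\|\Delta_i\|)^2\le15\nu\|\Delta_i\|^2,
\qquad i\le l.\]
In particular, the $\Delta_i$ are nonzero. By \eqref{orth}, they are an
orthogonal basis of $U:=\spn(u_0,\ldots,u_l)$, so the $u_i$ are a basis as well.
Let $J$ be the symmetric matrix that is the identity on $U^\perp$ and satisfies
\[u^TJu=\sum_{i=0}^lc_i^2\gamma_i\qquad\text{for all }u=\sum_{i=0}^lc_iu_i.\]
The vector $Ju_i$ lies in $U$ and is orthogonal to $u_{i+1},\ldots,u_l$, so it
lies in $\spn(\Delta_0,\ldots,\Delta_i)$. By Lemma \ref{criterion}, the vectors
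$u_0,\ldots,u_K$ form a CG sequence for $J$, and hence for $\Ht:=J/(46\nu)$.

With $s_i:=c_0+\ldots+c_i$ and $s_{-1}:=0$, we have $u=\sum_is_i\Delta_i$ and
\[u^TJu=\sum_{i=0}^l(s_i-s_{i-1})^2\gamma_i
\le2\sum_{i=0}^ls_i^2(\gamma_i+\gamma_{i+1})\le46\nu\|u\|^2,\]
which shows $\Ht\preceq I$. By \eqref{bessel}, we have
$\|u\|_H^2=\|\sum_ic_i\sqrt{\gamma_i}\,y_{k_i}\|^2\le3\nu p\,u^TJu$. For
$w\in U^\perp$, it follows that
\[\|u+w\|_H^2\le2\|u\|_H^2+2\|w\|^2\le6\nu p\,(u+w)^TJ(u+w),\]
so $H\preceq276\nu^2p\,\Ht$.
\end{proof}

\section{Fluctuations of an epoch}\label{sec:epoch}

We return to the Kaczmarz setting with $H=I-S^N$ and verify the hypotheses of
Theorems \ref{small} and \ref{large}. The difficulty is that a long product of
projectors must concentrate relative to $H$, however small the eigenvalues of
$H$ are.

\medskip

For a random vector $V$, we write $\|V\|_{L^p}:=(\E\|V\|^p)^{1/p}$. The symbol
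$\E_t$ denotes the conditional expectation at time $t$ of a filtration.

\begin{lemma}\label{martingale}
Let $V_1,\ldots,V_N$ be bounded adapted random vectors in a Euclidean space, and
let $p\ge2$. Then
\[\Big\|\sum_t(V_t-\E_{t-1}V_t)\Big\|_{L^p}
\le p\,\Big\|\Big(\sum_t\|V_t\|^2\Big)^{1/2}\Big\|_{L^p}.\]
\end{lemma}

\begin{proof}
Let $q:=p/(p-1)$, let $\|F\|_{L^q}\le1$, and set $F_t:=\E_tF-\E_{t-1}F$.
Burkholder's inequality for martingales in Hilbert spaces \cite{Burkholder}
states that $\|(\sum_t\|F_t\|^2)^{1/2}\|_{L^q}\le p-1$. Since
\[\E\Big[F^T\sum_t(V_t-\E_{t-1}V_t)\Big]=\E\sum_tF_t^TV_t,\]
the claim follows from the inequalities of Cauchy-Schwarz and H\"older by taking
the supremum over $F$.
\end{proof}

\begin{proposition}\label{epoch}
Let $\|z\|_H=1$.
\begin{itemize}
\item[a)] We have $\E\|C_0z\|_{H^{-1}}^2\le3+2\vartheta/N$.
\item[b)] If $p\ge2$ and $N\ge16p^2\vartheta$, then
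\[\|H^{-1/2}(C_0-H)z\|_{L^p}
\le64p^2\sqrt{\frac\vartheta N\log\frac N\vartheta}.\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $Q_{(1)},\ldots,Q_{(N)}$ be the projectors drawn in the epoch, and set
\[z_0:=z,\qquad r_t:=Q_{(t)}z_{t-1},\qquad z_t:=z_{t-1}-r_t,\qquad
u_t:=z_t-S^tz.\]
Then $(C_0-H)z=-u_N$. Since $\E_{t-1}r_t=\bar Qz_{t-1}$, we have
\begin{equation}\label{duhamel}
u_s=-\sum_{t=1}^sS^{s-t}(r_t-\E_{t-1}r_t).
\end{equation}
Every $r_t$ is a multiple of a row of $A$, and $0\preceq S\prec I$, so
\begin{equation}\label{kernel}
\sum_{v\ge0}\|S^vr_t\|^2\le\sum_{v\ge0}r_t^TS^vr_t=r_t^T\bar Q^{-1}r_t
\le\vartheta\|r_t\|^2,
\end{equation}
and the terms on the left are nonincreasing in $v$. The inequality
$(1-x)^N\le(1+Nx)^{-1}$ on $[0,1]$ gives $H^{-1}\preceq I+(N\bar Q)^{-1}$, and
hence
\begin{equation}\label{dual}
\|S^vr_t\|_{H^{-1}}^2\le\|S^vr_t\|^2+\frac\vartheta N\|r_t\|^2.
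\end{equation}

a) By Pythagoras and Jensen's inequality,
\[\E\sum_t\|r_t\|^2=\|z\|^2-\E\|z_N\|^2\le z^T(I-S^{2N})z\le2.\]
Statements \eqref{duhamel} and \eqref{dual} now yield
$\E\|u_N\|_{H^{-1}}^2\le2(1+\vartheta/N)$, and we have
$\E\|C_0z\|_{H^{-1}}^2=1+\E\|u_N\|_{H^{-1}}^2$.

\medskip

b) Let $L:=16p^2\vartheta$. We use the weights $c_0:=0$ and
$c_t:=(N-t+L)^{-1}$ for $1\le t\le N$, their differences $w_s:=c_{s+1}-c_s>0$,
and the bounded random variables
\[Z:=\sum_{t=1}^Nc_t\|r_t\|^2,\qquad U:=\sum_{s=1}^{N-1}w_s\|u_s\|^2.\]
By \eqref{kernel}, we have
$\|S^vr_t\|^2\le\min\{1,\frac{\vartheta}{v+1}\}\|r_t\|^2
\le\frac{2L}{v+L}\|r_t\|^2$. As $c_t\ge1/(2N)$, statement \eqref{dual} gives
$\|S^{N-t}r_t\|_{H^{-1}}^2\le4Lc_t\|r_t\|^2$. By \eqref{duhamel} and Lemma
\ref{martingale},
\begin{equation}\label{step1}
\|H^{-1/2}u_N\|_{L^p}\le2p\sqrt L\,\|Z^{1/2}\|_{L^p}.
\end{equation}
To estimate $Z$, we bound $U$ in terms of $Z$, and $Z$ in terms of $U$.

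The numbers $w_1,\ldots,w_{N-1}$ increase. For $1\le t<N$, Chebyshev's sum
inequality and \eqref{kernel} therefore imply
\[\sum_{s=t}^{N-1}w_s\|S^{s-t}r_t\|^2
\le\frac{c_N-c_t}{N-t}\,\vartheta\|r_t\|^2=\frac\vartheta Lc_t\|r_t\|^2.\]
Let $V_t\in(\R^n)^{N-1}$ have $s$-th component $\sqrt{w_s}S^{s-t}r_t$ for
$s\ge t$ and zero for $s<t$. By \eqref{duhamel}, we have
$U=\|\sum_t(V_t-\E_{t-1}V_t)\|^2$, so Lemma \ref{martingale} gives
\begin{equation}\label{step2}
\|U^{1/2}\|_{L^p}\le p\sqrt{\vartheta/L}\,\|Z^{1/2}\|_{L^p}
=\tfrac14\|Z^{1/2}\|_{L^p}.
\end{equation}

For the converse, we compare $z_t$ with the fixed vector $f:=S^Nz$, as in the
loss bounds for online learning in \cite{Crammer}. We have
\[\|z_t-f\|^2-\|z_{t-1}-f\|^2=-\|r_t\|^2+2r_t^TQ_{(t)}f
\le-\tfrac12\|r_t\|^2+2\|Q_{(t)}f\|^2.\]
The terms of the sum $H=\sum_{v=0}^{N-1}\bar QS^v$ are nonincreasing, so
\begin{equation}\label{tails}
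(S^s-S^N)^2\preceq S^s-S^N\preceq\frac{N-s}NH,\qquad
\bar QS^{2N}\preceq\frac1NH.
\end{equation}
In particular, $\|z_s-f\|^2\le2\|u_s\|^2+2(N-s)/N$, and summation over $t$ yields
\[\sum_{t=s+1}^N\|r_t\|^2
\le4\|u_s\|^2+4\sum_{t=s+1}^N\Big(\frac1N+\|Q_{(t)}f\|^2\Big).\]
We multiply by $w_s$ and sum over $s=0,\ldots,N-1$. As $u_0=0$, we obtain
\[Z\le4U+\frac4NB,\qquad B:=\sum_{t=1}^N(c_t+\beta_t),\qquad
\beta_t:=Nc_t\|Q_{(t)}f\|^2.\]
Taking square roots and using \eqref{step2}, we arrive at
\begin{equation}\label{step3}
\|Z^{1/2}\|_{L^p}\le4N^{-1/2}\|B\|_{L^p}^{1/2}.
\end{equation}

It remains to bound $B$. Let $h:=\log(3N/L)$, so that
$1\le h\le\log(N/\vartheta)$ and $\sum_tc_t\le L^{-1}+\log(1+N/L)\le h$. The
$\beta_t$ are independent. By \eqref{tails} and $Q_j\preceq\vartheta\bar Q$, they
satisfy $\E\beta_t\le c_t$ and $0\le\beta_t\le\vartheta/L\le1/p$. Since
$\ee^x\le1+2x$ on $[0,1]$, their sum $\beta$ obeys
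$\E\ee^{p\beta}\le\ee^{2ph}$. Hence
\[\E\max\{\beta-2h,0\}^p\le\E\ee^{p(\beta-2h)}\le1,\]
and $\|B\|_{L^p}\le3h+1\le4h$. Inserting this into \eqref{step3} and
\eqref{step1} proves the claim.
\end{proof}

\section{Application to the accelerated Kaczmarz method}

We can now state the main result. It applies to every consistent linear system
and every initial point.

\begin{theorem}\label{main}
Let $e_k$ be the errors of Algorithm \ref{algo}, let $H=I-(I-\bar Q)^N$, and let
$K\ge1$ and $\eps,\delta\in(0,1)$.
\begin{itemize}
\item[a)] There is an absolute constant $c$ such that, if $N\ge3\vartheta$ and
\begin{equation}\label{length}
\frac{N/\vartheta}{\log(N/\vartheta)}\ge\frac{c}{\eps^2}\log^7\frac{8K}\delta,
\end{equation}
then with probability at least $1-\delta$, the errors $e_0,\ldots,e_K$ form a CG
sequence for a symmetric matrix $\Ht$ with
\[(1-\eps)H\preceq\Ht\preceq(1+\eps)H.\]
\item[b)] If $N\ge\vartheta$, and in particular if $N=m$, there are stopping
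times $0=k_0<k_1<\ldots$ with $\E[k_{i+1}-k_i]\le10$ such that with probability
at least $1-\delta$, the errors $e_{k_0},\ldots,e_{k_K}$ form a CG sequence for a
symmetric matrix $\Ht$ with
\[\Lambda^{-1}H\preceq\Ht\preceq I,\qquad\Lambda=7500\log(8K/\delta).\]
\end{itemize}
\end{theorem}

\begin{proof}
a) Let $c:=2^{24}$, $p:=\log(8K/\delta)\ge2$ and
$\eta:=64\ee p^2\sqrt{(\vartheta/N)\log(N/\vartheta)}$. Condition \eqref{length}
implies $N\ge16p^2\vartheta$, so Proposition \ref{epoch}b) gives
$\|D_0y\|_{L^p}\le\eta/\ee$ for every unit vector $y$. By Markov's inequality,
$\Prob(\|D_0y\|>\eta)\le\ee^{-p}\le\delta/(2K)$. Transposing $C_0$ reverses the
order of the projectors, so $D_0^T$ and $D_0$ have the same distribution, and
$y^T\E[D_0D_0^T]y=\E\|D_0y\|^2\le\eta^2$. This proves \eqref{hyp}. Finally,
\[11\log_2(2K)\sqrt{2+p}\;\eta
\le2^{12}p^{7/2}\sqrt{(\vartheta/N)\log(N/\vartheta)}\le\eps\]
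by \eqref{length}, and Theorem \ref{small} applies.

b) By Proposition \ref{epoch}a), Theorem \ref{large} applies with $\nu=5$.
\end{proof}

\begin{remark}
a) The choice $K=n$ covers the entire run, because CG terminates within $n$
steps. The matrix $\Ht$ depends on the initial error and on the rows drawn, and
it is never computed.

b) Let $\sigma_1\le\ldots\le\sigma_n$ be the singular values of the
row-normalized matrix. The eigenvalues of $H$ are
\[\lambda_i=1-(1-\sigma_i^2/m)^N
\in[\tfrac12,1]\cdot\min\{1,N\sigma_i^2/m\},\]
and concavity gives $\lambda_j/\lambda_i\le\sigma_j^2/\sigma_i^2$ for $i\le j$.
Thus the hidden preconditioner flattens all singular values above $\sqrt{m/N}$
and essentially preserves the ratios of the others.

c) Section \ref{sec:epoch} only uses that the $Q_{(t)}$ are i.i.d.\ orthogonal
projectors with mean $\bar Q\succ0$ and $Q_{(t)}\preceq\vartheta\bar Q$. Hence
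Theorem \ref{main} also covers nonuniform sampling and block Kaczmarz methods.
\end{remark}

Convergence estimates now follow from the classical choices of polynomials, see
\cite{Axelsson}. We list five of them.

\begin{corollary}\label{rates}
On the event in Theorem \ref{main}a), the following statements hold for all
iterates up to $e_K$.
\begin{itemize}
\item[a)] For every polynomial $\pi$ with $\deg\pi\le k$ and $\pi(0)=1$,
\[\|e_k\|\le\max_i\max_{|\lambda-\lambda_i|\le\eps\lambda_i}
|\pi(\lambda)|\;\|e_0\|.\]
\item[b)] For $0\le r<n$ and
$\kappa:=\frac{(1+\eps)\lambda_{n-r}}{(1-\eps)\lambda_1}$, we have
$\|e_{r+k}\|\le2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k\|e_0\|$.
\item[c)] If $\eps\le\frac12$ and all $\lambda_i$ lie in
$[\mu,2\mu]\cup[\mu',2\mu']$ with $0<\mu\le\mu'$, then
$\|e_{jk}\|\le(5/6)^k\|e_0\|$ for $j:=2+\lceil6\log(\mu'/\mu)\rceil$.
\end{itemize}
On the event in Theorem \ref{main}b), the following statements hold for all
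iterates up to $e_{k_K}$.
\begin{itemize}
\item[d)] For $0\le r<n$, we have
$\|e_{k_{r+i}}\|\le2\ee^{-2i\sqrt{\lambda_{r+1}/\Lambda}}
\prod_{j=1}^r(\Lambda/\lambda_j)\,\|e_0\|$.
\item[e)] We have $\|e_{k_i}\|\le\sqrt\Lambda\,\|e_0\|_{H^{-1}}/(2i+1)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\theta_1\le\ldots\le\theta_n$ be the eigenvalues of $\Ht$. By the min-max
principle, we have $|\theta_i-\lambda_i|\le\eps\lambda_i$ in the first case and
$\lambda_i/\Lambda\le\theta_i\le1$ in the second case. All claims now follow from
\eqref{poly}, and a) is immediate. For b), take $\prod_{j>n-r}(1-\lambda/\theta_j)$
times the normalized Chebyshev polynomial of degree $k$ for
$[(1-\eps)\lambda_1,(1+\eps)\lambda_{n-r}]$. For c), take the $k$-th power of
$(1-\frac\lambda{3\mu})(1-\frac\lambda{3\mu'})^{j-1}$, which has modulus at most
$5/6$ on $[\mu/2,3\mu]\cup[\mu'/2,3\mu']$. For d), take
$\prod_{j\le r}(1-\lambda/\theta_j)$ times the normalized Chebyshev polynomial of
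degree $i$ for $[\lambda_{r+1}/\Lambda,1]$. For e), take
$(-1)^iT_{2i+1}(\sqrt\lambda)/((2i+1)\sqrt\lambda)$ with the Chebyshev polynomial
$T_{2i+1}$, and use $\Ht^{-1}\preceq\Lambda H^{-1}$.
\end{proof}

In b), every large outlier costs a single epoch, regardless of its size. In c),
the number of epochs per digit is logarithmic in the condition number, however
many singular values the clusters contain. By contrast, the bounds for tuned
momentum in \cite{Lee}, \cite{Liu} and \cite{Gower} grow like $1/\sigma_1$.

\medskip

The following example shows that condition \eqref{length} has the right
dependence on $\vartheta$, and that one logarithm is necessary.

\begin{example}\label{sharp}
Fix $s>0$, $K$ and $\kappa>1$, and choose $\tau>0$ with
$1-\tau^2>(\frac{\kappa-1}{\kappa+1})^2$. Let $A=I\in\R^{n\times n}$,
$N=\lceil sn\rceil$ and $e_0=(\tau,\tau^2,\ldots,\tau^n)^T$. Then $\vartheta=n$,
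and $H$ is a multiple of $I$. The $d_k$ have disjoint supports, so every step
simply erases the coordinates drawn in its epoch.

If $e_k\neq0$, its first nonzero coordinate survives with conditional
probability $(1-1/n)^N$, and then $\|e_{k+1}\|^2\ge(1-\tau^2)\|e_k\|^2$. This
cannot happen in a CG sequence for a matrix with condition number at most
$\kappa$, which contracts by the factor $\frac{\kappa-1}{\kappa+1}$ in every
step. By the coupon collector theorem, $\Prob(e_K=0)\to0$ as $n\to\infty$. Hence
the probability that $e_0,\ldots,e_K$ is such a CG sequence is at most
$(1-\ee^{-s})^K+o(1)$. For $\delta\le\frac12$, the conclusion of Theorem
\ref{main}a) can therefore hold for all $n$ only if $s\ge\log(K/(2\delta))$.
\end{example}

\begin{remark}
All results assume exact arithmetic and that no iterate is discarded. The
constant and the exponent in \eqref{length} have not been optimized and are far
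too large to guide computations. In particular, the tomography experiments in
\cite{Rieger} are covered by part b) of Theorem \ref{main}, but not by part a).
Example \ref{sharp} rules out part a) for $N=m$ and general systems. We do not
know whether a two-sided comparison with $H$ holds in that case along a
subsequence.
\end{remark}

\end{document}
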